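\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}_{\mathrm{walk}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{A Short Convergence Proof for GNN Training\\ with Quantized Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantizing node features reduces the cost of training graph neural networks (GNNs).
The theorem behind the BiFeat method says that a wide ReLU GNN trained on finely quantized features comes within $\epsilon$ of the best loss attainable near initialization on the exact features.
Its proof relies on a long perturbation theory of deep networks.
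We give a short proof from Gaussian concentration.
The key observation is that switching a prescribed set of ReLU gates does not change the distribution of the factor by which a random layer stretches a vector, and changes a product of layers only by a matrix of low rank.
One union bound then covers both training and quantization.
The proof needs less width than the original and allows a larger step size.
We also show that the values of the quantization error and of the number of steps printed in the original appendix do not suffice, and we correct both.
\end{abstract}

\section{Introduction}

On large graphs, loading node features can take most of the time of GNN training.
Ma et al.~\cite{bifeat} address this with BiFeat, which trains on quantized features $X'$ in place of the exact features $X$.
Their theorem states that, for large width and small quantization error, projected gradient descent on $X'$ reaches a loss within $\epsilon$ of the optimum on $X$.

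The optimization argument is standard.
The difficulty is to show that the network is almost linear throughout a ball of weights, at a width that is only \emph{polynomial} in the depth.
For this, Ma et al.\ import results on fully connected networks~\cite{als,gao} and adjust their statements for neighbor aggregation.
We prove almost linearity directly, for the graph network itself.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem using no earlier result about neural networks. The only outside tools are Gaussian concentration and the expected norm of a Gaussian matrix.
\item We cover every width and step size allowed in~\cite{bifeat}. The width need not depend on the feature dimension, and the rounding errors need not be independent of one another.
\item The main text of~\cite{bifeat} leaves the quantization error $\delta$ and the number of steps $T$ unspecified, and its appendix proposes values. We do not obtain those two values, because the statement is false with them. Our $T$ is optimal up to a constant, and the dependence of our $\delta$ on $\epsilon$ is optimal up to a logarithm.
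\end{itemize}

\section{Background and Motivation}

\subsection{GNN Training near Initialization}

We use the model of~\cite{bifeat}.
The graph has $n$ nodes, and $N(i)$ is the neighborhood of $i$, including $i$.
Put $P_{ij}=1/|N(i)|$ for $j\in N(i)$ and $P_{ij}=0$ otherwise.
For features $X=(x_1,\dots,x_n)$ in $\R^d$ and $\phi(t)=\max(t,0)$, the network of width $m$ and depth $L$ computes
\[
h_{i,0}=\phi(Ax_i),\qquad u_{i,l}=\sum_jP_{ij}h_{j,l-1},\qquad z_{i,l}=W_lu_{i,l},\qquad h_{i,l}=\phi(z_{i,l})\qquad(l\in[L]),
\]
and outputs $f_i(W,X)=a^\top h_{i,L}$.
The loss is $\Loss(W,X)=\frac1n\sum_i\ell(f_i(W,X),y_i)$.

All initial entries are independent.
Those of $A$ and of $W^0_1,\dots,W^0_L$ are $\mathcal N(0,2/m)$, and those of $a$ are $\mathcal N(0,\sigma^2)$.
The estimates in~\cite{bifeat} take $\sigma=1/\overline C^f_L$ for a graph factor $\overline C^f_L\le1$. We allow any $\sigma\ge1$.
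Only $W$ is trained, by
\[
W^{t+1}=\mathcal P_{B(R)}\bigl(W^t-\alpha\nabla\Loss(W^t,X')\bigr),\qquad
B(R)=\{W:\|W_l-W^0_l\|_F\le R/\sqrt m\text{ for all }l\},
\]
where $\mathcal P$ is Euclidean projection.
Gradients are computed by backpropagation, with any fixed value $\phi'(0)\in[0,1]$.
Let $W^*$ minimize $\Loss(\cdot,X)$ over $B(R)$.

\subsection{Motivation}

Forward differences and gradients are both averages, over walks in the graph, of products $D_kW_k\cdots W_{l+1}D_l$, where the diagonal matrices $D_j$ hold the ReLU gates.
Multiplying the norms of the factors gives a bound exponential in $L$.

The route used in~\cite{bifeat} avoids this through Lemmas 8.2 and 8.7 and Claim 8.3 of~\cite{als}.
These rest on net arguments for the initial products, on further bounds for their action on sparse vectors, on an induction that splits each forward error into an $\ell_2$ part and an $\ell_\infty$ part, and on a separate expansion of the backward error.
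We replace those steps by two observations.
\begin{itemize}
\item A product with a prescribed set of switched gates obeys the same moment bound as the initial product. There are few small sets of gates, so we can bound all these products at once, without knowing which gates training will switch.
\item Switching $s$ gates in each layer changes a product by a matrix of rank at most $Ls$. The Gaussian vector $a$ has a small component in the range of each of these matrices.
\end{itemize}

\subsection{Related Work}

The theorem of~\cite{bifeat} is modeled on one of Gao et al.~\cite{gao}, and we keep their last step, which is the regret argument of Zinkevich~\cite{zinkevich}.
From Allen-Zhu, Li and Song~\cite{als} we take the use of diagonal matrices to write ReLU differences exactly, and the counting of sign changes through nearly vanishing coordinates. The $O(\sqrt L)$ bound for products is also theirs, in the fully connected case and with a different proof.
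The sign symmetry in Lemma~\ref{lem:layer} is used, for unswitched gates, in~\cite{als} and by Hanin and Nica~\cite{hanin}.

Working uniformly over gate patterns also has precedents.
Buchanan, Gilboa and Wright~\cite{buchanan} do so near a given input, and our fragile coordinates are a version of their risky features.
Nguyen, Mondelli and Mont\'ufar~\cite{nguyen} count patterns to bound Lipschitz constants.
More recent work sharpens the perturbation estimates for fully connected networks and extends them to all inputs~\cite{li,zhou}.
We know of no proof of the GNN theorem other than that in~\cite{bifeat}.
Our lower bound on the effect of quantization reflects the observation of Bietti and Mairal~\cite{bietti} that ReLU tangent features are H\"older continuous with exponent $1/2$ but not Lipschitz.

\section{Theoretical Analysis}

Let $\|x_i\|=1$ and $\|x_i'-x_i\|\le\delta$ for all $i$. Unmarked norms are Euclidean or spectral.

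\begin{assumption}[Rounding error]\label{as:round}
The features $X$ and $X'$ are independent of the initialization.
\end{assumption}

\begin{assumption}[Loss function]\label{as:loss}
The function $\ell(\cdot,y)$ is convex and differentiable, with $|\ell'|\le1$.
\end{assumption}

Assumption~\ref{as:round} holds because BiFeat quantizes before training, and it lets us treat $X'$ as fixed.
The proof in~\cite{bifeat} uses a bounded derivative, as in Assumption~\ref{as:loss}.
Losses whose derivative is merely Lipschitz are covered in Appendix~\ref{sec:final}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ for which the following holds under Assumptions~\ref{as:round} and~\ref{as:loss}.
Let $0<\epsilon\le1\le R$. Put $\gamma=c_0\epsilon/(\sigma RL^2)$, and define $\kappa\in(0,1)$ by $\kappa\log(e/\kappa)=\gamma^2$. If
\[
m\ge\frac{L^3R^2}{(c_0\kappa)^3},\qquad
\delta\le\frac{c_0\kappa}{\sqrt L},\qquad
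0<\alpha\le\frac{c_0\epsilon}{\sigma^2mL},\qquad
T\ge\frac{8LR^2}{m\alpha\epsilon},
\]
then, with probability at least $1-O(n)e^{-\Omega(L(mR)^{2/3})}-e^{-\Omega(\epsilon^2/(\sigma^2L\delta^2))}$,
\[
\min_{1\le t\le T}\Loss(W^t,X')-\Loss(W^*,X)\le\epsilon .
\]
\end{theorem}

\noindent\textit{Remark.}
With $Q=\sigma RL/\epsilon$ we have $1/\kappa=\Theta(L^2Q^2\log(eQ))$, which gives Table~\ref{tab:compare}.
Since $\log^3(eQ)=O(Q)$, the width condition of~\cite{bifeat} implies ours.
Our largest step size gives $T=O(\sigma^2L^2R^2/\epsilon^2)$, which for $\sigma=1$ is the number of steps in~\cite{gao}.
The first failure term has the same exponent as in~\cite{bifeat}.
The second is at most $e^{-\Omega(1/\kappa)}$. It concerns an event over $a$ whose probability is not quantified there.

\begin{table}[ht]
\centering\small
\caption{Parameters up to absolute constants. The graph factor $\hat C_L$ of~\cite{bifeat} is at most $1$.}
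\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Appendix of~\cite{bifeat} & Theorem~\ref{thm:main} & Comparison\\
\midrule
$m$ & $\max(L^{16}R^9\sigma^7/\epsilon^7,\ d^2)$ & $L^{15}R^8\sigma^6\log^3(eQ)/\epsilon^6$ & weaker hypothesis\\
$\alpha$ & $\epsilon/(\sigma^2mL^2)$ & $\epsilon/(\sigma^2mL)$ & weaker hypothesis\\
$\delta$ & $\epsilon/\hat C_L$, or simply $\epsilon$ & $\epsilon^2/(\sigma^2R^2L^{9/2}\log(eQ))$ & $\epsilon^2$ is needed (Prop.~\ref{prop:delta})\\
$T$ & $R/(m\alpha\epsilon)$ & $LR^2/(m\alpha\epsilon)$ & needed (Prop.~\ref{prop:steps})\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{sec:proof} contains the complete proof.

\section{Conclusion}

Training near initialization and quantizing the features each switch few gates.
A single estimate for products with few switched gates therefore gives the BiFeat guarantee at polynomial width.
The tolerable quantization error is quadratic in the target accuracy, up to a logarithm. We have not determined its optimal dependence on the depth.

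\begin{thebibliography}{99}\small
\bibitem{als} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019. arXiv:1811.03962.
\bibitem{bietti} A.~Bietti and J.~Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019. arXiv:1905.12173.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{buchanan} S.~Buchanan, D.~Gilboa, and J.~Wright. Deep networks and the multiple manifold problem. \emph{ICLR}, 2021. arXiv:2008.11245.
\bibitem{gao} R.~Gao, T.~Cai, H.~Li, L.~Wang, C.-J.~Hsieh, and J.~D.~Lee. Convergence of adversarial training in overparametrized neural networks. \emph{NeurIPS}, 2019. arXiv:1906.07916.
\bibitem{hanin} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994, 2018.
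\bibitem{li} Y.~Li, Y.~Lei, Z.-C.~Guo, and Y.~Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. \emph{NeurIPS}, 2025. arXiv:2510.02779.
\bibitem{bifeat} Y.~Ma, P.~Gong, J.~Yi, Z.~Yao, C.~Li, Y.~He, and F.~Yan. BiFeat: Supercharge GNN training via graph feature quantization. arXiv:2207.14696, 2022.
\bibitem{nguyen} Q.~Nguyen, M.~Mondelli, and G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. \emph{ICML}, 2021. arXiv:2012.11654.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zhou} J.~Zhou, P.~Wang, Y.~Lei, Y.~Ying, and D.-X.~Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
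\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sec:def} fixes notation.
Section~\ref{sec:grad} bounds all products with few switched gates, shows that no other products occur, and deduces almost linearity.
Section~\ref{sec:quant} compares the losses on $X$ and $X'$, and Section~\ref{sec:final} finishes the proof.
Section~\ref{sec:limits}, which the proof does not use, justifies the last two rows of Table~\ref{tab:compare}.

\subsection{Definitions}\label{sec:def}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $c_0$, which is taken sufficiently small.
Write
\[
s=\kappa m,\qquad \tau=c_0\kappa,\qquad \rho=R/\sqrt m,\qquad \Delta_l=W_l-W^0_l .
\]
The hypotheses give
\begin{equation}\label{eq:par}
L^{3/2}\rho\le\tau^{3/2},\qquad
\sqrt L\,\delta\le\tau\le\kappa\le\gamma^2\le c_0^2/L^4,\qquad
L(mR)^{2/3}\le s\le m/L^2 .
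\end{equation}
An event is \emph{likely} if it fails with probability $O(n)e^{-\Omega(s)}$.
This absorbs factors polynomial in $L$, since $s\ge L$.
We may assume $n\le e^s$, as otherwise the probability bound is vacuous.

We use Gaussian concentration~\cite[Theorems 5.5 and 5.6]{blm}: if $g$ is a standard Gaussian vector and $F$ is $b$-Lipschitz, then $\E e^{\lambda(F(g)-\E F(g))}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.
Hence $F(g)$ has variance at most $b^2$, and each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/(2b^2)}$.
In particular, for any matrix $M$ independent of $a$,
\begin{equation}\label{eq:a}
\|a^\top M\|\le\sigma(\|M\|_F+t\|M\|)\quad\text{with probability at least }1-e^{-t^2/2}.
\end{equation}
We also use that an $m\times m$ standard Gaussian matrix has expected norm at most $2\sqrt m$~\cite[Theorem 7.3.1]{vershynin}.

A \emph{run} is a pair $(W,Y)$ with $W\in B(R)$ and $Y\in\{X,X'\}$.
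A superscript $0$ refers to the run $(W^0,X)$.
Let $D^0_{i,l}$ be the diagonal $0/1$ matrix that marks the nonnegative coordinates of $W^0_lu^0_{i,l}$.
(If $u^0_{i,l}=0$, use a fixed unit vector in its place.)
A \emph{mask} for $(i,l)$ is a diagonal matrix with entries in $[0,1]$ that differs from $D^0_{i,l}$ in at most $s$ entries.
A \emph{chain} is a product
\[
J=J_{k,l}=D_kW_kD_{k-1}\cdots W_{l+1}D_l\qquad(1\le l\le k\le L),
\]
where $W\in B(R)$, the nodes $i_l,\dots,i_k$ are arbitrary, and $D_j$ is a mask for $(i_j,j)$.
Its \emph{initial version} $J^0$ is the same product with $W^0_j$ and $D^0_{i_j,j}$ in place of $W_j$ and $D_j$.

\subsection{Gradient Bounds and Almost Linearity}\label{sec:grad}

\begin{lemma}[One layer]\label{lem:layer}
Let $V$ have $m$ rows and independent $\mathcal N(0,2/m)$ entries.
Fix a unit vector $w$, a vector $u\ne0$ and a set $S\subseteq[m]$.
Let $D$ be the diagonal $0/1$ matrix marking the nonnegative coordinates of $Vu$, with the entries in $S$ switched.
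Then $\xi=\|DVw\|$ satisfies, for all $q,t>0$,
\[
\E\xi^q\le e^{q^2/m},\qquad \Pr(|\xi-1|>t)=O(e^{-\Omega(mt^2)}).
\]
This includes $\xi=\|\phi(Vw)\|$, the case $u=w$ and $S=\emptyset$.
\end{lemma}

\begin{proof}
Negating row $r$ of $V$ preserves its law and $|(Vw)_r|$, and almost surely switches $D_{rr}$.
So $D_{rr}$ is a fair bit independent of $|(Vw)_r|$, whether or not $r\in S$.
The rows are independent, so $\xi$ has the law of $\sqrt{2/m}\,\|\phi(g)\|$.
This is a $\sqrt{2/m}$-Lipschitz function of $g$ with second moment $1$, so $1-2/m\le\E\xi\le1$.
Concentration gives both claims, the first because $\xi^q\le e^{q(\xi-1)}$.
\end{proof}

\begin{lemma}[Initial norms]\label{lem:norms}
It is likely that, for all $i$ and $l$,
\[
\|a\|\le2\sigma\sqrt m,\qquad \|W^0_l\|\le4,\qquad \|A(x_i'-x_i)\|\le2\delta,\qquad \tfrac14\le\|u^0_{i,l}\|\le2 .
\]
\end{lemma}

\begin{proof}
The first three bounds follow directly from concentration.
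For $0\le k<L$ put $v_{i,l}^{k}=\sum_j(P^k)_{ij}u^0_{j,l}$, which is independent of $W^0_l$.
By Lemma~\ref{lem:layer}, it is likely that each of the maps $x_i\mapsto\phi(Ax_i)$ and $v^k_{i,l}\mapsto\phi(W^0_lv^k_{i,l})$ changes the norm by a factor within $1\pm\frac1{2L}$.
The case $k=0$ and the triangle inequality give $\|u^0_{i,l}\|\le(1+\frac1{2L})^L\le2$.

For the lower bound, convexity of $\phi$ gives $v^k_{i,l+1}\ge\phi(W^0_lv^{k+1}_{i,l})\ge0$ in every coordinate.
Iterating, $\|u^0_{i,l}\|\ge\frac12\|v^{l-1}_{i,1}\|$.
The coordinate sum of $\phi(Ax_j)$ has mean $\sqrt{m/\pi}$ and is a $\sqrt2$-Lipschitz function of a standard Gaussian vector.
So it is likely at least $\sqrt m/2$ for all $j$.
The same then holds for the convex combination $v^{l-1}_{i,1}$, whose norm is therefore at least $\frac12$.
\end{proof}

The next lemma is the main step.

\begin{lemma}[All chains]\label{lem:chains}
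It is likely that every chain satisfies
\[
\|J\|=O(\sqrt L),\qquad \|a^\top J^0\|=O(\sigma\sqrt m),\qquad \|a^\top(J-J^0)\|=O(\sigma L\gamma\sqrt m).
\]
\end{lemma}

\begin{proof}
First take $W=W^0$.
A chain is affine in each mask entry and norms are convex, so it suffices to treat $0/1$ masks.
Such a chain is specified by its layers, its nodes, and a set of at most $s$ switched entries in each layer. This list of specifications is not random.
There are at most $\kappa^{-s}(1+\kappa)^m\le e^{\gamma^2m}$ subsets of $[m]$ of size at most $s$, so the length of the list is at most
\[
L^2(ne^{\gamma^2m})^L\le e^{3L\gamma^2m}\le e^{m/L}.
\]

\emph{Norms.}
Fix a specification. Let $q=2m/L$, let $g$ be an independent standard Gaussian vector, and put $\mu(J)=(\E_g\|Jg\|^q)^{1/q}$.
Given $g$ and the layers before $j$, both $u^0_{i_j,j}$ and the vector on which $W^0_j$ acts in $Jg$ are fixed.
Applying Lemma~\ref{lem:layer} to each layer in turn gives
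\[
\E\mu(J)^q\le e^{Lq^2/m}\,\E\|g\|^q\le\bigl(O(\sqrt m)\bigr)^q .
\]
By Markov's inequality, $\mu(J)=O(\sqrt m)$ except with probability $e^{-q}=e^{-2m/L}$. So this bound is likely to hold for the whole list.
Since $q\ge2$, we have $\mu(J)\ge\|J\|_F$.
If $v$ is a top right singular vector of $J$, then $\|Jg\|\ge\|J\|\,|\langle g,v\rangle|$, so also $\mu(J)\ge\Omega(\sqrt q)\|J\|$.
Thus $\|J\|_F=O(\sqrt m)$ and $\|J\|\le K$ for some $K=O(\sqrt L)$.

\emph{The output vector.}
Changing one mask to its initial version changes $J$ by a matrix of rank at most $s$.
So $J-J^0$ has rank at most $Ls$, and $\|J-J^0\|_F\le2K\sqrt{Ls}=O(L\gamma\sqrt m)$.
Apply \eqref{eq:a} to $J^0$ and to $J-J^0$ with $t^2=8L\gamma^2m$.
A union bound over the list fails with probability at most $2e^{-s}$.
Since $tK=O(L\gamma\sqrt m)$ and $L\gamma\le1$, the other two bounds follow.

\emph{General weights.}
Substitute $W_j=W_j^0+\Delta_j$ and expand.
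A term with $r$ factors $\Delta_j$ has $r+1$ other factors, each a chain at $W^0$.
So passing from $W^0$ to $W$ changes $J$ by at most $K((1+K\rho)^L-1)=O(\sqrt L\,\tau)$ in norm, by \eqref{eq:par}.
As $\|a\|\le2\sigma\sqrt m$ and $\tau\le\gamma$, the bounds persist.
\end{proof}

To use the lemma, compare a run $(W,Y)$ with a run $(W^0,\tilde Y)$, marking quantities of the latter with a tilde.
Let $D_{i,l}$ be the diagonal matrix of the slopes of $\phi$ between the coordinates of $\tilde z_{i,l}$ and $z_{i,l}$, with the value $\phi'$ where they coincide.
Its entries lie in $[0,1]$, and
\begin{equation}\label{eq:step}
h_{i,l}-\tilde h_{i,l}=D_{i,l}(z_{i,l}-\tilde z_{i,l}),\qquad
z_{i,l}-\tilde z_{i,l}=W_l(u_{i,l}-\tilde u_{i,l})+\Delta_l\tilde u_{i,l}.
\end{equation}
Let $\Ew$ average over the random walk $i_k=i,i_{k-1},\dots,i_1$ with transition matrix $P$.
Unrolling \eqref{eq:step} gives
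\begin{equation}\label{eq:walk}
h_{i,k}-\tilde h_{i,k}=\Ew\Bigl[J_{k,1}W_1(u_{i_1,1}-\tilde u_{i_1,1})+\sum_{l=1}^kJ_{k,l}\Delta_l\tilde u_{i_l,l}\Bigr],
\end{equation}
where $J_{k,l}=D_{i_k,k}W_k\cdots W_{l+1}D_{i_l,l}$. We now show that these products are chains.

\begin{lemma}[Few gates switch]\label{lem:signs}
It is likely that, for every run $(W,Y)$ and all $i$ and $l$:
\begin{itemize}
\item[(a)] $z_{i,l}(W,Y)$ and $z^0_{i,l}$ have the same nonzero sign in all but at most $s/2$ coordinates;
\item[(b)] $\|h_{i,l}(W^0,Y)-h^0_{i,l}\|=O(\sqrt L\,\delta)$ and $\|h_{i,l}(W,Y)-h_{i,l}(W^0,Y)\|=O(\tau^{3/2})$, and the same bounds hold for $u_{i,l}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $(i,l)$ and write $z^0=z^0_{i,l}$, $z'=z_{i,l}(W^0,X')$, $u=u^0_{i,l}$ and $w=u_{i,l}(W^0,X')-u$.
Call a coordinate $r$ \emph{fragile} if $|z^0_r|\le|z'_r-z^0_r|+\tau/\sqrt m$.
Given the earlier layers, coordinates are fragile independently, each with probability
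\[
p\le\Pr\bigl(|\langle g,u\rangle|\le|\langle g,w\rangle|+\tau\bigr).
\]
If $\|u\|\ge\frac14$, then $p=O(\|w\|+\tau)$.
Indeed, we may assume $\|w\|\le\frac18$, so $w=\theta u+w_\perp$ with $|\theta|\le\frac12$ and $w_\perp\perp u$.
The event then implies $|\langle g,u\rangle|\le2|\langle g,w_\perp\rangle|+2\tau$, and $\langle g,u\rangle$ has bounded density and is independent of the right side.
The number $F$ of fragile coordinates has $\E e^F\le e^{2mp}$.
By Markov's inequality it is therefore likely that, for all $(i,l)$,
\begin{equation}\label{eq:fragile}
F\le O(\|w\|+\tau)\,m+s/4 .
\end{equation}

Assume \eqref{eq:fragile} and the conclusions of Lemmas~\ref{lem:norms} and~\ref{lem:chains}. The rest is deterministic.
Suppose (a) holds in layers $1,\dots,k$, where $k\ge0$.
Then the slope matrices in these layers are masks, so the products in \eqref{eq:walk} up to layer $k$ have norm $O(\sqrt L)$.
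Comparing $(W^0,X')$ with $(W^0,X)$ leaves only the first term of \eqref{eq:walk}, which is $O(\sqrt L\,\delta)$.
In particular $\|u_{i,l}(W^0,Y)\|\le3$ for $l\le k+1$.
Comparing $(W,Y)$ with $(W^0,Y)$ leaves only the sum, which is $O(L^{3/2}\rho)=O(\tau^{3/2})$.
In layer $0$ the two differences are at most $2\delta$ and $0$.
This proves (b) for $h$ up to layer $k$ and, by averaging, for $u$ up to layer $k+1$.
The constants come from Lemmas~\ref{lem:norms} and~\ref{lem:chains} alone, so they do not grow with $k$.

Now let $l=k+1\le L$.
By \eqref{eq:step}, $\|z_{i,l}(W,Y)-z_{i,l}(W^0,Y)\|^2=O(\tau^3)$, so only $O(\tau m)$ coordinates of this difference exceed $\tau/\sqrt m$ in absolute value.
Every other coordinate keeps the nonzero sign of $z^0_{i,l}$ unless it is fragile.
Since $\|w\|=O(\tau)$ in \eqref{eq:fragile}, the exceptions number at most $O(\tau m)+s/4=O(c_0s)+s/4\le s/2$.
This is (a) in layer $k+1$.
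\end{proof}

Let $G_i=(G_{i,1},\dots,G_{i,L})$, where $G_{i,l}=\Ew[(J^0_{L,l})^\top a\,(u^0_{i_l,l})^\top]$ and the walk starts at $i_L=i$.

\begin{lemma}[Almost linearity]\label{lem:linear}
It is likely that, for every run $(W,Y)$, every $V\in B(R)$ and every $i$,
\begin{gather*}
f_i(W,Y)=f_i(W^0,Y)+\langle G_i,W-W^0\rangle+O(c_0\epsilon),\\
\langle\nabla f_i(W,Y)-G_i,\,V-W\rangle=O(c_0\epsilon),\qquad
\|G_i\|_F+\|\nabla f_i(W,Y)\|_F=O(\sigma\sqrt{mL}).
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:walk} with $\tilde Y=Y$,
\[
f_i(W,Y)-f_i(W^0,Y)=\sum_l\bigl\langle\Ew[J_{L,l}^\top a\,\tilde u_{i_l,l}^\top],\,\Delta_l\bigr\rangle .
\]
By backpropagation, $\nabla_{W_l}f_i(W,Y)=\Ew[J_{L,l}^\top a\,u_{i_l,l}^\top]$, where the diagonal factors now hold $\phi'(z)$.
By Lemma~\ref{lem:signs}, both expressions average matrices $J^\top au^\top$ in which $J$ is a chain and $\|u-u^0\|=O(\tau)$.
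For these, Lemmas~\ref{lem:norms} and~\ref{lem:chains} give
\[
\|J^\top au^\top-(J^0)^\top a(u^0)^\top\|_F
\le\|a^\top(J-J^0)\|\,\|u\|+\|a^\top J^0\|\,\|u-u^0\|=O(\sigma L\gamma\sqrt m).
\]
So both averages are within $O(\sigma L\gamma\sqrt m)$ of $G_{i,l}$.
Pairing with $L$ matrices of Frobenius norm at most $2\rho$ gives an error $O(\sigma RL^2\gamma)=O(c_0\epsilon)$.
The last claim follows from $\|G_{i,l}\|_F=O(\sigma\sqrt m)$ and $L\gamma\le1$.
\end{proof}

\subsection{Loss after Quantization}\label{sec:quant}

The same $G_i$ serves for $X$ and $X'$, so only the initial outputs remain to be compared.

\begin{lemma}\label{lem:convex}
With the probability stated in Theorem~\ref{thm:main}, all $V,W\in B(R)$ satisfy $\|\nabla\Loss(W,X')\|_F=O(\sigma\sqrt{mL})$ and
\[
\Loss(V,X)\ge\Loss(W,X')+\langle\nabla\Loss(W,X'),V-W\rangle-\epsilon/2 .
\]
\end{lemma}

\begin{proof}
The gradient bound follows from Lemma~\ref{lem:linear} and $|\ell'|\le1$.
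Put $b_i=f_i(W^0,X')-f_i(W^0,X)$.
Then $(\frac1n\sum_ib_i^2)^{1/2}=\|a^\top M\|$, where $M$ has columns $(h_{i,L}(W^0,X')-h^0_{i,L})/\sqrt n$.
The matrix $M$ is independent of $a$, and Lemma~\ref{lem:signs}(b) gives $\sigma\|M\|_F=O(\sigma\sqrt L\,\delta)=O(c_0\epsilon)$.
By \eqref{eq:a}, $\|a^\top M\|\le\epsilon/4$ except with further probability $e^{-\Omega(\epsilon^2/(\sigma^2L\delta^2))}$.
Next, Lemma~\ref{lem:linear} gives
\[
f_i(V,X)-f_i(W,X')=\langle\nabla f_i(W,X'),V-W\rangle-b_i+O(c_0\epsilon).
\]
Insert this in the tangent inequality for the convex function $\ell(\cdot,y_i)$ at $f_i(W,X')$, and average over $i$.
By Cauchy--Schwarz, the last two terms cost at most $\epsilon/4+O(c_0\epsilon)\le\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

Let $d_t=\|W^t-W^*\|_F$.
Projection onto $B(R)$ does not increase the distance to $W^*$. So Lemma~\ref{lem:convex}, with $V=W^*$, gives
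\begin{align*}
d_{t+1}^2&\le d_t^2+2\alpha\langle\nabla\Loss(W^t,X'),W^*-W^t\rangle+\alpha^2\|\nabla\Loss(W^t,X')\|_F^2\\
&\le d_t^2-2\alpha\bigl(\Loss(W^t,X')-\Loss(W^*,X)\bigr)+\alpha\epsilon+O(\alpha^2\sigma^2mL).
\end{align*}
Sum over $t=1,\dots,T$, divide by $2\alpha T$, and use $d_1^2\le4LR^2/m$:
\[
\min_{1\le t\le T}\Loss(W^t,X')-\Loss(W^*,X)
\le\frac{2LR^2}{m\alpha T}+\frac\epsilon2+O(\alpha\sigma^2mL)
\le\frac\epsilon4+\frac\epsilon2+O(c_0\epsilon)\le\epsilon .
\]
This proves the theorem.\qed

\medskip\noindent\textit{Remark.}
The bound $|\ell'|\le1$ was used only in Lemma~\ref{lem:convex}, and only for the root mean square over $i$ of $\ell'(f_i(W,X'),y_i)$.
Suppose instead that $\ell'$ is $\beta$-Lipschitz.
By \eqref{eq:a} and Lemma~\ref{lem:linear}, the outputs have root mean square $O(\sigma(LR+t))$ throughout $B(R)$, except with further probability $e^{-t^2/2}$.
The proof then applies to $\ell/\Lambda$ with accuracy $\epsilon/\Lambda$, where $\Lambda=1+\max_i|\ell'(0,y_i)|+O(\beta\sigma(LR+t))$.

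\subsection{Limits on the Quantization Error and the Number of Steps}\label{sec:limits}

\noindent\textbf{Quantization error.}
Our proof uses the closeness of $X'$ to $X$ only through the bound $\|u_{i,1}(X')-u_{i,1}(X)\|\le2\delta$ on the aggregated inputs.
Larger rounding errors are therefore allowed whenever aggregation reduces them to this level.
However, independence of the errors, as assumed in~\cite{bifeat}, does not make $\delta=O(\epsilon)$ sufficient, however large the degrees are.

\begin{proposition}\label{prop:delta}
Let $L=R=\sigma=1$ and $\ell(f,y)=1-yf$.
Let the graph be two disjoint cliques of equal size, with features $x_\pm=(\sqrt{1-\theta^2},\pm\theta)$ and labels $\pm1$, where $0<\theta\le\frac12$.
Let $X'$ round the second coordinate to $0$, so that $\delta=\theta$.
Then, with probability $1-O(\theta)-o(1)$ as $m\to\infty$, every $W$ satisfies
\[
\Loss(W,X')-\Loss(W^*,X)=\Omega(\sqrt\theta).
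\]
\end{proposition}

\begin{proof}
On $X'$ all outputs agree, so the loss is $1$.
On $X$ it is $1-(f_+-f_-)/2$, where $f_\pm$ are the outputs on the two cliques.
Let $u_\pm=\phi(Ax_\pm)$. By the law of large numbers, $\|u_\pm\|\to1$ and
\[
\|u_+-u_-\|^2\to2\E\bigl(\phi(\langle g,x_+\rangle)-\phi(\langle g,x_-\rangle)\bigr)^2=\Theta(\theta^2),
\]
because the difference inside has absolute value at most $2\theta|g_2|$, with equality when $g_1>|g_2|$.
So the angle $\psi$ between $u_+$ and $u_-$ is $\Theta(\theta)$.
Each row $r$ of $W^0_1$ gives them opposite signs with probability $\psi/\pi$, and then contributes at least $a_r^2\min_\pm\|u_\pm\|^2$ to $\|G_+-G_-\|_F^2$.
Hence $\|G_+-G_-\|_F=\Omega(\sqrt{\theta m})$ with probability $1-o(1)$.

Move a distance $1/\sqrt m$ from $W^0$ in the direction $G_+-G_-$.
By Lemma~\ref{lem:linear}, applied with no quantization and with accuracy much smaller than $\sqrt\theta$, this raises $f_+-f_-$ by $\Omega(\sqrt\theta)$.
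At initialization $\E(f_+-f_-)^2\le4\|x_+-x_-\|^2=16\theta^2$.
By Chebyshev's inequality, the initial value cancels at most half of the gain, except with probability $O(\theta)$.
\end{proof}

Thus any guarantee uniform over the features needs $\delta=O(\epsilon^2)$.
The errors in this example are deterministic, hence independent.
Unbiased errors do not remove the obstruction: for $n=2$, independent stochastic rounding of the second coordinate to multiples of $\delta=100\theta$ produces the same $X'$ with probability above $0.98$.

\medskip\noindent\textbf{Number of steps.}
The factor $LR^2$ in $T$ comes from the squared diameter of $B(R)$, and it cannot be reduced.

\begin{proposition}\label{prop:steps}
Let $n=\sigma=1$, $X'=X$ and $\ell(f,y)=\lambda(1-f)$, where $\lambda=C\epsilon/(LR)\le1$ and $C$ is a large absolute constant.
With probability $1-o(1)$ as $m\to\infty$, reaching accuracy $\epsilon$ requires $T=\Omega(LR^2/(m\alpha\epsilon))$.
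\end{proposition}

\begin{proof}
All the following statements hold with probability $1-o(1)$.
At least $m/3$ entries of each $D^0_{1,l}$ equal $1$, and by Lemma~\ref{lem:layer} the corresponding columns of $J^0_{L,l}$ have norm at least $\frac12$.
So $\|J^0_{L,l}\|_F=\Omega(\sqrt m)$, while $\|J^0_{L,l}\|=O(\sqrt L)$.
Concentration over $a$ and Lemma~\ref{lem:norms} give $\|G_{1,l}\|_F=\Omega(\sqrt m)$ for every $l$.
By Lemma~\ref{lem:linear},
\[
\Loss(W^0,X)-\Loss(W^*,X)\ge\Omega(\lambda LR)\ge3\epsilon .
\]
Each step moves the weights by $O(\alpha\lambda\sqrt{mL})$.
By the same lemma, the first $T$ steps lower the loss by at most $O(T\alpha\lambda^2mL)+\epsilon$.
Accuracy $\epsilon$ therefore requires $T\alpha\lambda^2mL=\Omega(\epsilon)$, which is the claim.
\end{proof}

\end{document}
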